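# Consistent Rational Models for $H_\infty$-Optimal Observer Design with Delays in States, Outputs and Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $H_\infty$ gain of a time-delay system is commonly computed by replacing each delay with a Padé approximant. First, we show that when disturbances reach the outputs through several delays, the result can be wrong at every order. Next, we determine which rational models are correct. A model $R_{N,\tau}$ of $e^{-\tau s}$ gives the optimal estimation gain in the limit, for every detectable system satisfying a rank condition, if and only if it is asymptotically contractive and $R_{N,a}R_{N,b}-R_{N,a+b}\to0$ in $H_\infty$. We then construct two such models. For detectable regular systems, the first has order $2N$ and overestimates the optimal gain by at most $O(\log^2N/N^2)$. The second rescales a single function of order $N$ to every delay and overestimates by at most $O(\log N/N)$, and we prove that no model of this kind has a better rate. Finally, we recover near-optimal observers from the finite-dimensional designs, and extend the criterion and the bounds to output feedback. The delays may be incommensurate and the system may be unstable.

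## I. Introduction

An observer for a time-delay system can be judged optimal only if the best achievable performance is known. Consider the Delay-Differential Equation (DDE)

$$
\begin{aligned}
\dot x(t)&=\textstyle\sum_{i=0}^K\big(A_ix(t-\tau_i)+B_iw(t-\tau_i)\big)\\
z(t)&=\textstyle\sum_{i=0}^K\big(C_{1i}x(t-\tau_i)+D_{1i}w(t-\tau_i)\big)\\
y(t)&=\textstyle\sum_{i=0}^K\big(C_{2i}x(t-\tau_i)+D_{2i}w(t-\tau_i)\big)
\end{aligned}\tag{1}
$$

where $\tau_0=0$, $\tau_1,\dots,\tau_K>0$, $w$ is the disturbance, $y$ is measured and $z$ is to be estimated. Let $\gamma_{opt}$ be the infimal $L_2$-gain from $w$ to the estimation error.

Wu, Shivakumar, Peet and Hua [1], following [2], design ODE-PDE observers for (1) by convex optimization. Their evidence for optimality is agreement, to four decimal places, with the optimal gain of a Padé model. Such models are a standard design tool, because exact methods [3], [4] need special structure.

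Convergence of finite-dimensional approximations has been studied extensively [5]–[7], with recent results in [8]–[10]. Positive results typically rely on strict properness or another form of compactness. Without it, the $H_\infty$ optimum can be discontinuous in the plant [11], [6], and the $H_\infty$ norm can be discontinuous in the delays [12]. The terms $D_{ji}w(t-\tau_i)$ in (1) are of this non-compact kind, since a pure delay is at $H_\infty$-distance at least one from every rational function.

To see the consequences, consider

$$y(t)=w_1(t)-w_2(t-1),\qquad z(t)=w_1(t-1)-w_2(t-2).\tag{2}$$

Here $z(t)=y(t-1)$, so $\gamma_{opt}=0$. We will see that the Padé model of every order has optimal gain $\sqrt2$, which is the cost of ignoring the sensor. The best observer with the structure used in [1] also has gain $\sqrt2$. The two numbers match exactly, and neither is the optimum.

Our first contribution is a necessary and sufficient condition for a rational delay model to give the correct limit on all detectable, strongly regular systems (Theorem 5; the terms are defined in Section II). The model must asymptotically obey the semigroup law at *all* frequencies, including those at which it no longer resembles a delay. Diagonal Padé models violate this condition however their orders are chosen (Theorem 6). They remain correct for detectable regular systems whose feedthrough contains a single delay (Theorem 7).

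Our second contribution is a pair of explicit models which satisfy the condition, with one-sided error bounds for detectable regular systems (Theorem 8). One of them has the best possible rate among models that use the same function for every delay (Theorem 9). The proofs convert finite-dimensional designs into observers for (1), and they extend to output feedback (Theorem 10).

Several tools are borrowed. Bochner–Fejér averaging is standard in almost periodic factorization [13], and the description of semigroup characters in Lemma 4 is due to Arens and Singer [14]. Damping spurious high frequencies is a familiar remedy in the numerical control of waves [15].

### A. Notation

$\mathbb C_+$ is the open right half-plane, and $\bar{\mathbb C}_+$ is its closure together with $\infty$. $H_\infty$ is the space of bounded analytic matrix functions on $\mathbb C_+$ that are real on the real axis, and $RH_\infty$ is its rational subspace. The spectral norm is $|\cdot|$, the $H_\infty$ norm is $\|\cdot\|$, and $\|U\|_\Omega:=\operatorname{ess\,sup}_{|\omega|\le\Omega}|U(j\omega)|$. Vertical concatenation is written $[U;V]$. The diagonal Padé approximant of $e^{-s}$ is

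$$P_n(s)=\frac{q_n(-s)}{q_n(s)},\qquad q_n(s)=\frac{n!}{(2n)!}\sum_{k=0}^n\frac{(n+k)!}{k!\,(n-k)!}\,s^{n-k}.$$

It is stable and all-pass of degree $n$.

## II. Rational Models of Time-Delay Systems

In this section, we write the estimation problem in a form shared by the DDE and its rational models.

### A. Observers and the Optimal Gain

A *symbol* $T(s,\zeta)$ is a real matrix polynomial in $1/(s+1)$ and $\zeta\in\mathbb C^K$. Its exact evaluation is $T^e(s):=T(s,e^{-\tau_1s},\dots,e^{-\tau_Ks})$. Let $A(\zeta)=A_0+\sum_{i\ge1}A_i\zeta_i$, define $B,C_1,C_2,D_1,D_2$ likewise, and introduce the symbols

$$\mathcal O=\begin{bmatrix}(sI-A)/(s+1)\\ C_2\end{bmatrix},\qquad W=\begin{bmatrix}-B/(s+1)\\ D_2\end{bmatrix}.$$

With zero initial conditions, (1) gives $\mathcal O^ex+W^ew=[0;y]$.

An *observer* is a function $Q=[Q_1\ F]\in H_\infty$ such that $Q\mathcal O^e=C_1^e$. Its estimate is $\hat z=Fy$. The constraint says that $(C_1^e-FC_2^e)(sI-A^e)^{-1}$, the error response to an initial state, equals the stable function $Q_1/(s+1)$. No other structure is imposed. Since $\hat z-z=(QW^e-D_1^e)w$,

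$$\gamma_{opt}=\inf\{\|QW^e-D_1^e\|:\ Q\in H_\infty,\ Q\mathcal O^e=C_1^e\}.\tag{3}$$

We call (1)

- *detectable* if $Y\mathcal O^e=I$ for some $Y\in H_\infty$;
- *regular* if $[\mathcal O^e\ W^e](j\omega)$ has full row rank, with least singular value bounded away from zero on $\mathbb R$;
- *strongly regular* if, in addition, $D_2(\zeta)$ has full row rank whenever all $|\zeta_i|\le1$.

Regularity is the usual nonsingularity assumption of $H_\infty$ filtering. It bounds an observer in terms of its gain, because

$$Q[\mathcal O\ \ W]=[C_1\ \ D_1+(QW-D_1)].\tag{4}$$

Strong regularity holds whenever each state equation and each sensor has its own undelayed noise input.

### B. Delay Models

A *delay model* is a family of scalar functions $R_{N,\tau}\in RH_\infty$, $\tau>0$, such that for each $\tau$, $R_{N,\tau}(j\omega)\to e^{-j\tau\omega}$ locally uniformly in $\omega$ as $N\to\infty$. It is *normalized* if $R_{N,\tau}(s)=R_N(\tau s)$. Normalized models arise when every delay channel is rescaled to $[-1,0]$, as in [1], and discretized in the same way.

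For a symbol $T$, let $T^N(s):=T(s,R_{N,\tau_1}(s),\dots,R_{N,\tau_K}(s))$. Let $\gamma_N$ be the value of (3) with $e$ replaced by $N$, where $\inf\emptyset=\infty$. This is a finite-dimensional $H_\infty$ filtering problem. The model is *consistent* if $\gamma_N\to\gamma_{opt}$ for every detectable, strongly regular system (1).

For $X=[Q;Y]$, define the residuals

$$\mathcal E_0(X)=QW-D_1,\qquad \mathcal E_1(X)=X\mathcal O-[C_1;I].$$

The following lemma holds for either evaluation of the symbols.

**Lemma 1.** Suppose $X\in H_\infty$ and $\|\mathcal E_1(X)\|\le\delta\le1/2$. Then $Q+(C_1-Q\mathcal O)(Y\mathcal O)^{-1}Y$ is an observer with gain at most $\|\mathcal E_0(X)\|+2\delta\|Y\|\|W\|$.

*Proof.* By the Neumann series, $(Y\mathcal O)^{-1}\in H_\infty$ has norm at most 2. Multiply the stated function on the right by $\mathcal O$ and by $W$. ∎

## III. Consistency of Delay Models

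### A. From a Finite Band to All Frequencies

We first need an analytic cutoff, of the kind used with peak points of function algebras. Given $\Omega_0,\delta>0$, there are $\Omega>\Omega_0$ and a strictly proper scalar $\psi\in RH_\infty$ such that, on the imaginary axis,

$$|\psi|+|1-\psi|\le1+\delta,\qquad |1-\psi|\le\delta\ \ (|\omega|\le\Omega_0),\qquad|\psi|\le\delta\ \ (|\omega|\ge\Omega).$$

Indeed, $\psi_0=1/(1+(s/\alpha)^\beta)$ satisfies $|\psi_0|+|1-\psi_0|\le1/\cos(\beta\pi/4)$. Choose $\beta$ small, then $\alpha$ large, then $\Omega$ large. As $\psi_0$ is continuous on $\bar{\mathbb C}_+$ and vanishes at $\infty$, it is a uniform limit of strictly proper functions in $RH_\infty$.

Consequently, if $\|U\|,\|V\|\le L$, $\|U\|_\Omega\le c$, and $|V(j\omega)|\le c$ for $|\omega|\ge\Omega_0$, then

$$\|\psi U+(1-\psi)V\|\le(1+\delta)c+\delta L.\tag{5}$$

The next lemma extends a design that works on a finite band to all frequencies, by adding finitely many pure delays.

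**Lemma 2.** Suppose we are given $M,\delta>0$ and finitely many maps $\mathcal L(X)=T_0+T_1XT_2$, where the $T_i$ are symbols. Then there exist $\Omega>0$, a strictly proper scalar $\psi\in RH_\infty$, an even probability density $\rho$ and finitely many real weights $a_\lambda$ such that

$$\Lambda X:=\psi X+(1-\psi)\sum_{\lambda\ge0}a_\lambda X_\lambda e^{-\lambda s},\qquad X_\lambda:=\int_{\mathbb R} X(j\nu)e^{j\lambda\nu}\rho(\nu)\,d\nu\tag{6}$$

satisfies $\|\Lambda X\|\le2M$ and $\|\mathcal L^e(\Lambda X)\|\le\|\mathcal L^e(X)\|_\Omega+\delta$, for each given $\mathcal L$ and every $X\in H_\infty$ with $\|X\|\le M$.

*Proof.* Fix $\delta'\in(0,1)$. Let $L$ denote constants that depend only on $M$ and the symbols.

Let $\beta_1,\dots,\beta_d$ be a $\mathbb Z$-basis of $\sum_i\mathbb Z\tau_i$. For $\lambda=\sum_lk_l\beta_l$, put $a_\lambda=\prod_l(1-|k_l|/m)_+$. Then $\mathcal K(\omega)=\sum_\lambda a_\lambda e^{-j\lambda\omega}$ is a product of Fejér kernels, so it is nonnegative. Choose the integer $m$ so that $2(1-a_{\tau_i})\le\delta'^2$ for all $i$.

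Let $\rho(\nu)=(1-\cos h\nu)/(\pi h\nu^2)$, whose Fourier transform is $(1-|t|/h)_+$. Take $h$ smaller than every nonzero $|\lambda|$ and $|\lambda-\tau_i|$ with $a_\lambda\ne0$. Termwise integration shows that $d\mu_\omega(\nu)=\mathcal K(\omega-\nu)\rho(\nu)d\nu$ is a probability measure and that

$$\int|e^{-j\tau_i\omega}-e^{-j\tau_i\nu}|^2d\mu_\omega(\nu)=2(1-a_{\tau_i})\le\delta'^2.$$

Since $\mathcal K$ is bounded and $\rho\le h/2\pi$, we may decrease $h$ until $\int|1+j\nu|^{-1}d\mu_\omega\le\delta'$ for all $\omega$. Then choose $\Omega_0\ge1/\delta'$ with $\mu_\omega\{|\nu|>\Omega_0\}\le\delta'$ for all $\omega$.

For $\lambda\le-h$, the function $X(s)e^{\lambda s}(\cosh hs-1)/s^2$ is bounded, analytic and $O(|s|^{-2})$ in $\mathbb C_+$. Hence $X_\lambda=0$ by Cauchy's theorem. All $X_\lambda$ are real by symmetry. Therefore $X^a:=\sum_{\lambda\ge0}a_\lambda X_\lambda e^{-\lambda s}$ belongs to $H_\infty$ and

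$$X^a(j\omega)=\int X(j\nu)\,d\mu_\omega(\nu),\qquad\|X^a\|\le M.$$

For a matrix $Z$ with $|Z|\le M$, the values of $\mathcal L^e(Z)$ at $j\omega$ and $j\nu$ differ by at most

$$L\Big(|1+j\omega|^{-1}+|1+j\nu|^{-1}+\sum_i|e^{-j\tau_i\omega}-e^{-j\tau_i\nu}|\Big).$$

Set $Z=X(j\nu)$ and integrate against $\mu_\omega$. Because $\mathcal L$ is affine,

$$|\mathcal L^e(X^a)(j\omega)|\le\|\mathcal L^e(X)\|_{\Omega_0}+L\delta'\qquad(|\omega|\ge\Omega_0).$$

Take the cutoff $\psi$ and the number $\Omega$ associated with $\Omega_0,\delta'$. Since $\mathcal L^e(\Lambda X)=\psi\mathcal L^e(X)+(1-\psi)\mathcal L^e(X^a)$, Eq. (5) gives the claim when $\delta'$ is small. ∎

**Lemma 3.** Suppose $Y\mathcal O^e=I$ with $Y\in H_\infty$. Suppose $Q_N$ is a bounded sequence in $H_\infty$ such that, for every $\Omega$,

$$\|Q_N\mathcal O^N-C_1^N\|_\Omega\to0,\qquad\limsup_N\|Q_NW^N-D_1^N\|_\Omega\le\gamma.$$

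Then for each $\delta>0$ there is a map $\Lambda$ of the form (6) such that, for all large $N$,

$$\hat Q_N=\Lambda Q_N+\big(C_1^e-(\Lambda Q_N)\mathcal O^e\big)Y\tag{7}$$

is an observer for (1) with gain at most $\gamma+\delta$. In particular, $\gamma_{opt}\le\gamma$.

*Proof.* Every symbol satisfies $\|T^N-T^e\|_\Omega\to0$, so the hypotheses also hold with exact coefficients. Apply Lemma 2 to $Q\mathcal O-C_1$ and $QW-D_1$ with a sufficiently small tolerance, and then apply Lemma 1. ∎

### B. A Necessary and Sufficient Condition

The condition is that, for all $a,b>0$,

$$\limsup_N\|R_{N,a}\|\le1,\qquad\lim_N\|R_{N,a}R_{N,b}-R_{N,a+b}\|=0.\tag{8}$$

It forces the model, at any frequency, to resemble the true delays at some point of the right half-plane.

**Lemma 4.** Suppose a delay model satisfies (8), $t_1,\dots,t_m>0$, and $G:\bar{\mathbb C}_+\times\mathbb C^m\to\mathbb R$ is continuous. Then

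$$\limsup_N\ \sup_\omega G\big(j\omega,(R_{N,t_l}(j\omega))_l\big)\le\sup_{s\in\mathbb C_+}G\big(s,(e^{-t_ls})_l\big).$$

*Proof.* Otherwise the bound is exceeded by a fixed amount along a subsequence, at frequencies $\omega_N$. By local convergence, $|\omega_N|\to\infty$. Let $\chi(t)$ be the limit of $R_{N,t}(j\omega_N)$ along a free ultrafilter on this subsequence. By (8), $|\chi|\le1$ and $\chi(a+b)=\chi(a)\chi(b)$.

If $\chi(t_0)=0$, then $\chi(t_0/k)=0$ for all $k$, so $\chi\equiv0$. This is the limit of $e^{-ts}$ as $s\to+\infty$.

If $\chi$ never vanishes, $-\log|\chi|$ is additive and nonnegative, so it equals $\sigma t$ for some $\sigma\ge0$. Also, $\chi/|\chi|$ extends to a character of the discrete group $\mathbb R$. By Kronecker's theorem, there are $\nu_k\to\infty$ with $e^{-t_l(\sigma+j\nu_k)}\to\chi(t_l)$ for every $l$.

In both cases $(\infty,(\chi(t_l))_l)$ lies in the closure of $\{(s,(e^{-t_ls})_l):s\in\mathbb C_+\}$. This contradicts the continuity of $G$. ∎

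**Theorem 5.** Suppose $R_{N,\tau}$ is a delay model. Then the following are equivalent.

(a) The model is consistent.

(b) $\limsup_N\gamma_N\le\gamma_{opt}$ for every detectable system (1).

(c) Condition (8) holds.

*Proof.* *(a) or (b) implies (c).* We use two systems with the decoupled state $\dot x=-x$. Both are detectable and strongly regular, and every $F\in H_\infty$ defines an observer.

For $y=w_2$ and $z=w_1(t-a)$, we have $\gamma_{opt}=1$ and $\gamma_N=\|R_{N,a}\|$. This gives the first part of (8).

For $y=w_1(t)-w_2(t-b)$ and $z=w_1(t-a)-w_2(t-a-b)$, the filter $e^{-as}$ gives $\gamma_{opt}=0$. In the model, the error map is $[F-R_{N,a}\ \ \ R_{N,a+b}-FR_{N,b}]$. Multiplying it by $[R_{N,b};1]$ eliminates $F$, so

$$\gamma_N\ge\frac{\|R_{N,a}R_{N,b}-R_{N,a+b}\|}{\sqrt{1+\|R_{N,b}\|^2}}.\tag{9}$$

This gives the second part.

*(c) implies (b).* Let $Q$ be an observer with gain $\gamma$, let $Y\mathcal O^e=I$, and let $\delta>0$. Put $X(s)=[Q;Y](s+\sigma)$. Exact evaluations of symbols are uniformly continuous on $\mathbb C_+$. Thus for small $\sigma>0$, $\|\mathcal E_0^e(X)\|\le\gamma+\delta$ and $\|\mathcal E_1^e(X)\|\le\delta$. By Lemma 2, $\Lambda X$ satisfies the same bounds with $2\delta$ in place of $\delta$.

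Form $X_N\in H_\infty$ from $\Lambda X$ by replacing each $e^{-\lambda s}$ in (6), $\lambda>0$, with $R_{N,\lambda}$. The sequence $X_N$ is bounded. Since $\psi X$ is continuous on $\bar{\mathbb C}_+$, $|\mathcal E_i^N(X_N)(j\omega)|$ is a fixed continuous function of $j\omega$ and of finitely many values $R_{N,t}(j\omega)$. Lemma 4 gives

$$\limsup_N\|\mathcal E_0^N(X_N)\|\le\gamma+2\delta,\qquad\limsup_N\|\mathcal E_1^N(X_N)\|\le2\delta,$$

and also $\limsup_N\|X_N\|\le2\|[Q;Y]\|$. Apply Lemma 1, and let $\delta\to0$ and then $\gamma\to\gamma_{opt}$.

*(c) implies (a).* By (b), for large $N$ there are model observers $Q_N$ with gains at most $\gamma_N+1/N$, and these gains are bounded. At $s=\infty$,

$$[\mathcal O\ \ W]=\begin{bmatrix}I&0\\C_2(\zeta)&D_2(\zeta)\end{bmatrix},$$

which has full row rank on a neighborhood of the closed unit polydisc. By (8), $[\mathcal O^N\ W^N](j\omega)$ therefore has uniformly full row rank for large $N$ and large $|\omega|$. On the remaining bounded band, the same follows from regularity and local convergence. By (4), $Q_N$ is bounded. Lemma 3, applied along a subsequence, gives $\gamma_{opt}\le\liminf_N\gamma_N$. ∎

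Singular systems are covered by a double limit. Add noise inputs of size $\eta$ to all state equations and sensors. This makes the system strongly regular and increases the gain of $Q$ by at most $\eta\|Q\|$. Hence, under (8), $\gamma_{opt}=\lim_{\eta\downarrow0}\lim_N\gamma_N(\eta)$ for every detectable system.

### C. Applying Theorem 5 to Padé Models

**Theorem 6.**

(i) Suppose the delays 1 and 2 in (2) are replaced by $P_n(s)$ and $P_m(2s)$. If $m\ne2n$, the optimal model gain is $\sqrt2$. If $m=2n\to\infty$, its lower limit is at least 1. Hence no choice of orders makes the diagonal Padé model consistent.

(ii) Suppose a normalized delay model is all-pass, $0<\tau_1<\tau_2$, and $\eta>0$. Then the system $y=w_1(t-\tau_1)+\eta w_2(t)$, $z=w_1(t-\tau_2)$ has $\gamma_{opt}\le\eta$, while $\gamma_N\to1$.

*Proof.* (i) The filter $F=0$ has gain $\sqrt2$. If $m\ne2n$, the unimodular function $P_n(j\omega)^2/P_m(2j\omega)$ has nonzero winding number on the extended axis. It therefore takes the value $-1$, and (9) gives the lower bound $\sqrt2$.

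Now let $m=2n$ and $\nu=n+1/2$. In terms of Hankel functions [16, §10.49],

$$P_n(2jx)=-e^{-2jx}H^{(1)}_\nu(x)/H^{(2)}_\nu(x).$$

Let $S(\nu,x)=\sqrt{x^2-\nu^2}-\nu\arccos(\nu/x)$. Debye's expansion [16, §§10.19–10.20] gives $\arg H^{(1)}_\nu(x)=S(\nu,x)-\pi/4+o(1)$, locally uniformly for $x/\nu\in(1,\infty)$. Thus $P_n(2jx)=je^{-2jx+2jS(\nu,x)}+o(1)$.

Fix $r>1$ and put $x=r\nu$. Since $S$ is homogeneous of degree one and $\partial_\nu S=-\arccos(\nu/x)$,

$$S(2\nu-\tfrac12,2x)=2S(\nu,x)+\tfrac12\arccos(1/r)+o(1).$$

Hence $P_n(2jx)^2/P_{2n}(4jx)\to je^{-j\arccos(1/r)}$. Letting $r\downarrow1$, the numerator in (9) has lower limit at least $|1-j|=\sqrt2$.

(ii) The filter $e^{-(\tau_2-\tau_1)s}$ gives $\gamma_{opt}\le\eta$, and $F=0$ gives $\gamma_N\le1$. Put $\Theta_i(s)=R_N(\tau_is)$, and let $\Pi_i$ be the projection of the Hardy space $H_2$ onto $H_2\ominus\Theta_iH_2$. Since $\Pi_1$ annihilates $F\Theta_1H_2$,

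$$\gamma_N\ge\inf_F\|\Theta_2-F\Theta_1\|\ge\|\Pi_1(I-\Pi_2)\|.$$

The two projections have the same finite rank. Therefore $\|\Pi_1(I-\Pi_2)\|=\|\Pi_2(I-\Pi_1)\|$, both being the sine of the largest principal angle between their ranges.

By dominated convergence, multiplication by $\Theta_i$ and its adjoint converge strongly to the shift by $\tau_i$ and its adjoint. So, in the time domain, $\Pi_2(I-\Pi_1)$ converges strongly to the projection onto $L_2[\tau_1,\tau_2]$. Its norm therefore tends to 1. ∎

For Padé models, part (ii) has a simple explanation. The formula for $q_N$ gives $(-1)^NP_N(2N^2\tau/s)\to e^{-s/\tau}$. At frequencies of order $N^2$, the model thus contains a second delay system with the *reciprocal* delays $1/\tau_i$. Their order is reversed, and smoothing becomes prediction.

Overestimation of this kind requires at least two delays in the feedthrough.

**Theorem 7.** Suppose a delay model satisfies $\|R_{N,\tau}\|\le1$, (1) is detectable, and $D_1,D_2$ depend only on $\zeta_1$. Then $\limsup_N\gamma_N\le\gamma_{opt}$. If, moreover, the model is all-pass and (1) is regular, then $\gamma_N\to\gamma_{opt}$.

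*Proof.* Let $Q=[Q_1\ F]$ be an observer with gain $\gamma$, and let $X=[Q;Y]$ with $Y\mathcal O^e=I$. Then $|FD_2^e-D_1^e|\le\gamma+O(|s+1|^{-1})$ on $\mathbb C_+$. By Montel's theorem, a subsequence of the averages

$$\frac1{2k+1}\sum_{|l|\le k}F(s+2\pi jl/\tau_1)$$

converges to a periodic function $f(e^{-\tau_1s})$, where $f$ is bounded and analytic in the unit disc. Since $D_1^e$ and $D_2^e$ have the same period, $|fD_2-D_1|\le\gamma$ in the disc.

Let $X_N^a\in H_\infty$ be the matrix $\begin{bmatrix}C_1-fC_2&f\\I&0\end{bmatrix}$ evaluated at $\zeta_i=R_{N,\tau_i}$. Its model residuals $\mathcal E_0^N,\mathcal E_1^N$ are at most $\gamma+O(1/|\omega|)$ and $O(1/|\omega|)$, uniformly in $N$. Those of $X$ are at most $\gamma+o(1)$ and $o(1)$ on each bounded band. Apply (5) and Lemma 1 to $\psi X+(1-\psi)X_N^a$, with $\Omega_0$ large and $\delta$ small. This proves the first claim.

Regularity implies that $D_2$ has full row rank for $|\zeta_1|=1$. For an all-pass model, this suffices for the last step in the proof of Theorem 5. ∎

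## IV. Construction of Consistent Models

In this section, we satisfy (8) by giving each delay a loss that is proportional to its length and vanishes at low frequency.

### A. Two Models and Their Error Bounds

With $\ell=\log^2N$, the *lossy Padé model* is

$$R_{N,\tau}(s)=P_N\big((1-\ell/N)\tau s\big)\;e^{-\tau\ell}\sum_{k=0}^N\frac1{k!}\Big(\frac{\tau\ell N}{s+N}\Big)^k.\tag{10}$$

It has order at most $2N$. With $\epsilon=8\log N/N$, the *least-squares model* is the normalized model

$$R_N(s)=\frac{p_N(s)}{q_N(2s)},\qquad p_N=\arg\min_{\deg p<N}\int_{\mathbb R}\Big|\frac{p(j\omega)}{q_N(2j\omega)}-e^{-j\omega-\epsilon|\omega|}\Big|^2d\omega.\tag{11}$$

It has order at most $N$, and $p_N$ is real by symmetry.

Let $\tilde\gamma_N$ be the optimal model gain after a new noise term $N^{-2}v(t)$ is added to $y$.

**Theorem 8.** Models (10) and (11) are consistent. Suppose (1) is detectable and regular. Let $\delta_N=\log^2N/N^2$ for (10) and $\delta_N=\log N/N$ for (11). Then $\tilde\gamma_N\to\gamma_{opt}$, and there is a constant $C$, depending on the system, such that for all large $N$

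$$\gamma_N\le\tilde\gamma_N\le\gamma_{opt}+C\delta_N.$$

*Proof.* For each model we exhibit $\kappa_N:\mathbb R\to\bar{\mathbb C}_+$ with three properties.

1. For each $\tau$, $\sup_\omega|R_{N,\tau}(j\omega)-e^{-\tau\kappa_N(\omega)}|=O(\delta_N)$.
2. $\sup_\omega|(1+j\omega)^{-1}-(1+\kappa_N(\omega))^{-1}|=O(\delta_N)$, and $\sup_{|\omega|\le\sqrt N}|\kappa_N(\omega)-j\omega|\to0$.
3. For each $X\in H_\infty$ there is $X_N\in H_\infty$ with $|X_N(j\omega)-X(\kappa_N(\omega))|\le16\delta_N\|X\|$ almost everywhere.

For (10), take $\kappa_N(\omega)=\kappa(j\omega)$, where

$$\kappa(s)=\Big(1-\frac\ell N\Big)s+\frac{\ell s}{s+N}=s-\frac{\ell s^2}{N(s+N)}.$$

This function maps $\mathbb C_+$ into itself, so Property 3 holds with $X_N=X\circ\kappa$. Property 2 follows from $|\kappa-s|\le\ell|s|^2/N^2$ and $|1+\kappa|\ge(1-\ell/N)|1+s|$.

For Property 1, the factor multiplying $P_N$ in (10) differs from $e^{-\tau\ell s/(s+N)}$ by at most $(\tau\ell)^{N+1}/(N+1)!$. For $|\omega|\le N/\tau$, the Padé factor has error at most $N2^{-N}$, by Lemma 11 in the Appendix. For $|\omega|>N/\tau$, its error is at most 2 and is multiplied by an exponential of modulus at most $e^{-\tau\ell/(1+\tau^2)}$. All three errors are $O(N^{-2})$.

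For (11), take $\kappa_N(\omega)=j\omega+\epsilon|\omega|$. Property 2 is immediate, and Properties 1 and 3 are Lemmas 12 and 13 in the Appendix.

By Properties 1 and 2, both families are delay models satisfying (8). They are consistent by Theorem 5. Furthermore, every symbol satisfies $T^N(j\omega)=T^e(\kappa_N(\omega))+O(\delta_N)$, uniformly in $\omega$.

By (4), all observers with gain $\gamma\le\gamma_{opt}+1$ share a norm bound. For such a $Q$, let $X=[Q;Y]$ with $Y\mathcal O^e=I$, and take $X_N$ from Property 3. Then

$$\mathcal E_i^N(X_N)(j\omega)=\mathcal E_i^e(X)(\kappa_N(\omega))+O(\delta_N),$$

uniformly in $\omega$ and $Q$. The two model residuals are therefore at most $\gamma+O(\delta_N)$ and $O(\delta_N)$. Lemma 1 gives uniformly bounded model observers with gain at most $\gamma+O(\delta_N)$, and the new noise adds $O(N^{-2})$. Letting $\gamma\to\gamma_{opt}$ proves the bound.

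It remains to show that $\liminf_N\tilde\gamma_N\ge\gamma_{opt}$. Let $Q_N=[Q_{1,N}\ F_N]$ have gain at most $\tilde\gamma_N+1/N$ in the model with the new noise. Then $\|F_N\|=O(N^2)$. The constraint gives

$$Q_{1,N}=(C_1^N-F_NC_2^N)(s+1)(sI-A^N)^{-1},$$

so $|Q_N(j\omega)|=O(N^2)$ for $|\omega|\ge\sqrt N$. For $|\omega|\le\sqrt N$, $T^N-T^e\to0$ uniformly, so regularity and (4) give $|Q_N(j\omega)|=O(1)$. Hence

$$(1+N^{-1/4}s)^{-8}Q_N\tag{12}$$

is bounded in $H_\infty$, and it differs from $Q_N$ by $o(1)$ on each fixed band. Apply Lemma 3 to (12) along a subsequence attaining the lower limit. ∎

### B. The Best Rate for Normalized Models

The slower rate of (11) is the unavoidable cost of using one function for every delay.

**Theorem 9.** There is an absolute constant $c>0$ with the following property. Suppose a normalized delay model has $\deg R_N\le N$. Then for system (2), where $\gamma_{opt}=0$, we have $\gamma_N\ge c\log N/N$ for all large $N$.

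*Proof.* Write $R=R_N$ and $d_N=\|R(s)^2-R(2s)\|$. From $\|R\|^2\le\|R\|+d_N$ we get $\|R\|\le1+d_N$. By (9), $\gamma_N\ge d_N/(2+d_N)$. It therefore suffices to exclude, for a small absolute $c_0$, a subsequence on which

$$d_N\le\delta:=c_0\log N/N.$$

Along such a subsequence $R$ is bounded. By the Poisson formula, $R\to e^{-s}$ uniformly on the half-disc $|s|\le2$, $\operatorname{Re}s\ge0$. Put $v=-\log|R|$, so that $v\ge-\delta$. We compare $v$ on and near the imaginary axis.

*Step 1: the loss on the axis is small.* On the half-disc let $g=-\log(e^sR(s))$, with the principal branch. Then $g(2s)-2g(s)=O(\delta)$ for $|s|\le1$. Integrate $g(s)/s^2$ around the half-annulus $1\le|s|\le2$. The two arcs cancel up to $O(\delta)$. Since $g(j\omega)+g(-j\omega)=2v(j\omega)$, Cauchy's theorem gives

$$\int_1^2v(j\omega)\,\omega^{-2}d\omega=O(\delta).$$

By Markov's inequality for $v+\delta$, there are an absolute $b>0$ and a set $E\subset[1,2]$ of measure at least $1/2$ on which $v(j\omega)\le b\delta$.

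*Step 2: the loss near the axis is larger.* The function $f=R/(1+\delta)$ satisfies $\|f\|\le1$ and $|f(1)|\le1/2$. The Schwarz–Pick lemma gives

$$1-|f(s)|\ge\frac{\operatorname{Re}s}{3|s+1|^2}\ge\frac{\operatorname{Re}s}{48}\qquad(|s|\le3).$$

With $x=48(b+8)\delta$, it follows that $v(x+j\omega)\ge(b+7)\delta$ for $\omega\in[1,2]$.

*Step 3: doubling preserves the difference.* Put $b'=b+10$, and let $k$ be the largest integer with $2^kb'\delta\le\frac18\log(1/\delta)$. For $0\le a\le b+7$ and either sign, define $r_0=e^{-a\delta}$, $r_{i+1}=r_i^2\pm\delta$ and $u_i=-\log r_i$. We claim that, for small $\delta$, $r_i>0$ and

$$|2^{-i}u_i-a\delta|\le3\delta\qquad(0\le i\le k).$$

Suppose this holds up to $i$. Then $u_i\le2^ib'\delta$ and $e^{2u_i}\le\delta^{-1/4}$. Hence $r_{i+1}>0$ and

$$|2^{-i-1}u_{i+1}-2^{-i}u_i|\le2^{-i}\delta e^{2u_i}.$$

The increments with $2^i\le\delta^{-1/2}$ sum to at most $2\delta e^{2b'\sqrt\delta}$, and the others to at most $2\delta^{5/4}$. The total is below $3\delta$, which closes the induction.

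Throughout the closed half-plane, $\big||R(2s)|-|R(s)|^2\big|\le\delta$. Compare with the recursion for $a=b$ and the minus sign, and with that for $a=b+7$ and the plus sign. For $\omega\in E$, we obtain

$$v(2^kj\omega)\le2^k(b+3)\delta,\qquad v(2^k(x+j\omega))\ge2^k(b+4)\delta.$$

Consequently,

$$J:=\int_{\mathbb R}|v(2^kx+j\omega)-v(j\omega)|\,d\omega\ge2^{k-1}\cdot2^k\delta.$$

*Step 4: counting zeros and poles.* For $p\in\mathbb C$ and $\xi>0$,

$$\int_{\mathbb R}\Big|\log\frac{|\xi+j\omega-p|}{|j\omega-p|}\Big|d\omega=\pi\big||\xi-\operatorname{Re}p|-|\operatorname{Re}p|\big|\le\pi\xi.$$

Since $R$ has at most $2N$ zeros and poles, $J\le2\pi N2^kx$. Thus $N\ge2^k/(192\pi(b+8))$. By the choice of $k$, there is an absolute $c_1>0$ such that

$$N\ge c_1\delta^{-1}\log(1/\delta)=(c_1/c_0+o(1))N.$$

This is a contradiction if $c_0<c_1$. ∎

### C. Output Feedback

Add a control input to (1), entering the state equation through $B_u(\zeta)$ and $z$ through $D_u(\zeta)$. Define

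$$\Delta=\frac{sI-A}{s+1},\qquad\mathcal U=\Big[\Delta\ \ \ \frac{-B_u}{s+1}\Big],\qquad V=[C_1\ \ D_u].$$

Consider the perturbed plant $\mathcal U[x;u]=d_1$, $y=C_2x-d_2$. A controller is *stabilizing* if the closed-loop map $\Phi:[d_1;d_2]\mapsto[x;u]$ is in $H_\infty$. As in the system level parameterization [17], these maps are exactly the $H_\infty$ solutions of

$$\mathcal U\Phi=[I\ \ 0],\qquad\Phi\mathcal O=[I;0].\tag{13}$$

The controller is $\Phi_{22}(C_2\Phi_{12}-I)^{-1}$, as one checks on the inputs $[0;d_2]$ and $\mathcal O\xi$, which span all inputs. Setting $[d_1;d_2]=-Ww$ shows that the gain from $w$ to $z$ is $\|D_1-V\Phi W\|$. Let $\gamma^c_{opt}$ and $\gamma^c_N$ be its infima for the DDE and for the model.

In this subsection, regularity also requires $[\mathcal U^e;V^e](j\omega)$ to have uniformly full column rank. Strong regularity also requires $D_u(\zeta)$ to have full column rank on the closed unit polydisc.

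**Theorem 10.** A delay model satisfies $\gamma_N^c\to\gamma^c_{opt}$ for every strongly regular system that admits a stabilizing controller if and only if (8) holds. For models (10) and (11), every regular system that admits a stabilizing controller satisfies $\gamma^c_N\le\gamma^c_{opt}+O(\delta_N)$.

*Proof.* For necessity, replace $z$ by $z-u$ in the two test systems of Theorem 5.

For the remaining claims, take $X=\Phi$, with residuals $D_1-V\Phi W$, $E_1=[I\ 0]-\mathcal U\Phi$ and $E_2=[I;0]-\Phi\mathcal O$. These have the form required by Lemma 2. Beyond this, the proofs of Theorem 5 and of the upper bound in Theorem 8 use only Lemma 1 and Eq. (4), which we now replace.

If $\|E_1\|,\|E_2\|\le1/2$, then

$$Z=\Phi[I;0]\big(\mathcal U\Phi[I;0]\big)^{-1},\qquad Y=\big([I\ 0]\Phi\mathcal O\big)^{-1}[I\ 0]\Phi$$

have norms at most $2\|\Phi\|$ and satisfy $\mathcal UZ=I$ and $Y\mathcal O=I$. Since $E_1\mathcal O=\mathcal UE_2$, the function

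$$\Phi+ZE_1+E_2Y-ZE_1\mathcal OY$$

solves (13) exactly. For bounded $\Phi$ it differs from $\Phi$ by $O(\|E_1\|+\|E_2\|)$. This replaces Lemma 1.

Every solution of (13) also satisfies

$$\begin{bmatrix}\mathcal U\\V\end{bmatrix}\Phi\,[\mathcal O\ \ W]=\begin{bmatrix}\Delta&-B/(s+1)\\C_1&V\Phi W\end{bmatrix}.$$

Under the rank conditions, this bounds $\Phi$ in terms of its gain and replaces (4). ∎

## V. Implementation and Examples

For a detectable regular system, the results give the following design procedure.

1. Replace the delays by (10) or (11), and add sensor noise of size $N^{-2}$.
2. Solve the resulting ODE filtering problem to within $1/N$, obtaining a rational $Q_N$.
3. Multiply by the scalar factor in (12), and apply (6) and (7).

For each $\delta>0$, a suitable $\Lambda$ gives an observer for (1) with gain at most $\gamma_{opt}+\delta$ for all large $N$. If (1) is exponentially stable, we may take $Y=[(s+1)(sI-A^e)^{-1}\ \ 0]$. The filter then consists of rational terms and finitely many pure delays.

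The examples below are analytic.

*a) Example 1:* Consider (2). The observer in [1] injects the output error through a matrix gain in the ODE and distributed gains in the transport equations. By the Riemann–Lebesgue lemma, its transfer function from $y$ to $\hat z$ vanishes at high frequency. Its gain is therefore at least $|D_1^e(j\omega)|=\sqrt2$, and zero gains attain this value. By Theorem 6, the Padé model of any common order also gives $\sqrt2$. In contrast, (10) gives $O(\log^2N/N^2)$, and (11) gives $\Theta(\log N/N)$ by Theorems 8 and 9.

*b) Example 2:* Upwind differences with $N$ points per channel give $R_N(s)=(1+s/N)^{-N}$. At $\omega=\sqrt N$, $|R_N(j\omega)|^2\to e^{-1}$ while $|R_N(2j\omega)|\to e^{-2}$. This model is not consistent. With a common mesh width instead, $R_{N,\tau}=(1+s/N)^{-\lceil\tau N\rceil}$. The exponents of $R_{N,a}R_{N,b}$ and $R_{N,a+b}$ differ by at most one, so their distance is at most

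$$\sup_\omega\frac{|\omega|}N\Big(1+\frac{\omega^2}{N^2}\Big)^{-(a+b)N/2}=O(N^{-1/2}).$$

This model is consistent.

*c) Example 3:* In each of the three examples of [1], at most one delay appears in $D_1$ and $D_2$. By Theorem 7, the Padé value converges to $\gamma_{opt}$ for every detectable regular system of this form, whatever the number of state delays.

## VI. Conclusion

We have shown that a rational delay model gives the optimal $H_\infty$ estimation gain of every detectable, strongly regular system exactly when it is asymptotically a contractive semigroup. The same criterion governs output feedback. Diagonal Padé models fail it, and a loss proportional to the delay repairs them. Among normalized models of order $N$, the best bound on the overestimate has exact order $\log N/N$. The rates are one-sided: we prove convergence from below, but give no rate for it.

## Appendix

### A. The Phase of the Padé Approximant

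**Lemma 11.** Write $P_n(j\omega)=e^{-j\omega+j\theta_n(\omega)}$, with $\theta_n$ continuous and $\theta_n(0)=0$. Then $0\le\theta_n'\le1$ on $\mathbb R$, and $\theta_n'\le2^{-n}$ on $[-n,n]$.

*Proof.* Let $c_n=n!/(2n)!$. The logarithmic derivative of $e^sP_n(s)$ is $O(s^{2n})$ at zero. Multiplied by $q_n(s)q_n(-s)$, it is a polynomial of degree $2n$ with leading coefficient $(-1)^nc_n^2$. This gives the classical identity

$$\theta_n'(\omega)=c_n^2\,\omega^{2n}/|q_n(j\omega)|^2\ge0.$$

The phase of a stable all-pass function decreases, so $\theta'_n\le1$. The polynomial $|q_n(j\omega)|^2$ in $\omega^2$ has positive coefficients [16, §10.49(iv)] and constant term 1, so it is at least 1. Finally, $c_n^{-2}=\prod_{k=1}^n(n+k)(2n+1-k)\ge(2n^2)^n$. ∎

### B. The Error of the Least-Squares Model

**Lemma 12.** Suppose $R_N$ is given by (11) and $f(\omega)=e^{-j\omega-\epsilon|\omega|}$. Then $\sup_\omega|R_N(j\omega)-f(\omega)|\le\epsilon+O(1/N)$.

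*Proof.* For $\Theta=P_N(2s)$ or $\Theta=e^{-2s}$, the orthogonal projection of $f$ onto $H_2\ominus\Theta H_2$ is

$$\frac1{2\pi}\int_{\mathbb R}\frac{1-\Theta(j\omega)\overline{\Theta(j\nu)}}{j(\omega-\nu)}\,f(\nu)\,d\nu.\tag{14}$$

For the first choice, (14) is $R_N(j\omega)$. For the second, it is the Fourier transform of the Cauchy density $\epsilon/(\pi(\epsilon^2+(t-1)^2))$ restricted to $[0,2]$. This differs from $f$ by at most the omitted mass, $\frac2\pi\arctan\epsilon\le\epsilon$. It remains to compare the two integrals.

By Lemma 11, both kernels are bounded by 2. The range $|\nu|>N/4$ thus contributes $O(e^{-\epsilon N/4}/\epsilon)=O(1/N)$ to each integral. Now restrict to $|\nu|\le N/4$.

If $|\omega|\le N/2$, the kernels differ by at most $|\theta_N(2\omega)-\theta_N(2\nu)|/|\omega-\nu|\le2^{1-N}$. The integrals then differ by $O(N2^{-N})$.

If $|\omega|>N/2$, replace $\overline{P_N(2j\nu)}$ by $e^{2j\nu}$, at a cost of $O(N2^{-N})$. Each integral becomes a combination, with bounded coefficients, of

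$$\int_{-N/4}^{N/4}e^{\pm j\nu}\,\frac{e^{-\epsilon|\nu|}}{\omega-\nu}\,d\nu.$$

The fraction has supremum and total variation $O(1/N)$. Integration by parts shows that these integrals are $O(1/N)$. ∎

### C. Evaluating a Stable Transfer Function on Tilted Rays

The next proof uses an elementary case of the continuity of Hardy projections under small Lipschitz deformations [18].

**Lemma 13.** Suppose $X\in H_\infty$ and $0<\epsilon\le1$. Then there is $X_\epsilon\in H_\infty$ with $|X_\epsilon(j\omega)-X(j\omega+\epsilon|\omega|)|\le2\epsilon\|X\|$ almost everywhere.

*Proof.* Put $\theta=\pi/2-\arctan\epsilon\ge\pi/4$. After rescaling the argument of $X$ by $\sqrt{1+\epsilon^2}$, the function to be approximated is $\tilde X(\pm jr)=X(re^{\pm j\theta})$, $r>0$.

Let $\mathcal H_\theta\subset L_2(\mathbb R)\oplus L_2(\mathbb R)$ consist of the boundary pairs of the Hardy space of the strip $|\operatorname{Im}u|<\theta$, and let $\Pi_\theta$ be the orthogonal projection onto it. The substitution $h(s)\mapsto e^{u/2}h(e^u)$ identifies $L_2(j\mathbb R)$ unitarily with $L_2\oplus L_2$, and $H_2$ with $\mathcal H_{\pi/2}$. Under this identification, multiplication by $\tilde X$ maps $\mathcal H_\theta$ into $\mathcal H_\theta$, because $X(e^u)$ is bounded and analytic in the strip.

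By the Paley–Wiener theorem for strips, a pair belongs to $\mathcal H_\theta$ exactly when its Fourier transform at almost every $\xi$ is a multiple of $(e^{-\theta\xi},e^{\theta\xi})$. This line has angle $\arctan e^{2\theta\xi}$. The derivative of the angle in $\theta$ has modulus $|\xi|/\cosh(2\theta\xi)\le1/(2\theta)<1$. Hence $\|\Pi_\theta-\Pi_{\pi/2}\|\le\epsilon$.

Since $(I-\Pi_\theta)\tilde X\Pi_\theta=0$, it follows that

$$\|(I-\Pi_{\pi/2})\tilde X\,\Pi_{\pi/2}\|\le2\epsilon\|X\|.$$

The left side is the Hankel norm of $\tilde X$. By the matrix Nehari theorem [19], it equals the distance from $\tilde X$ to the bounded analytic functions, and this distance is attained. Averaging a best approximant $U(s)$ with $\overline{U(\bar s)}$ makes it real. ∎

## References

[1] S. Wu, S. Shivakumar, M. M. Peet, and C. Hua, $H_\infty$-optimal observer design for linear systems with delays in states, outputs and disturbances. arXiv:2004.04482, 2020.

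[2] M. M. Peet and K. Gu, SOS for systems with multiple delays: Part 2. $H_\infty$-optimal estimation. American Control Conference, 2019.

[3] C. Foias, H. Özbay, and A. Tannenbaum, Robust Control of Infinite Dimensional Systems. Springer, 1996.

[4] G. Meinsma and L. Mirkin, $H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems. IEEE Transactions on Automatic Control, vol. 50, 2005.

[5] K. Glover, J. Lam, and J. R. Partington, Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants. Mathematics of Control, Signals, and Systems, vol. 4, 1991.

[6] A. A. Rodriguez, Control of Infinite Dimensional Systems Using Finite Dimensional Techniques: A Systematic Approach. Ph.D. thesis, MIT, 1990.

[7] K. Ito and K. A. Morris, An approximation theory of solutions to operator Riccati equations for $H^\infty$ control. SIAM Journal on Control and Optimization, vol. 36, 1998.

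[8] E. Provoost and W. Michiels, Computing and optimizing the $H^2$-norm of delay differential algebraic systems. arXiv:2603.10734, 2026.

[9] A. Talitckii and M. M. Peet, Stable rational approximation of PDE transfer functions with $H_\infty$ error bounds. arXiv:2610.08497, 2026.

[10] On a state-space realization of Padé approximations for linear systems with a delay: The Legendre-tau discretization. arXiv:2612.08400, 2026.

[11] M. C. Smith, Well-posedness of $H^\infty$ optimal control problems. SIAM Journal on Control and Optimization, vol. 28, 1990.

[12] S. Gumussoy and W. Michiels, Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations. SIAM Journal on Control and Optimization, vol. 49, 2011.

[13] A. Böttcher, Yu. I. Karlovich, and I. M. Spitkovsky, Convolution Operators and Factorization of Almost Periodic Matrix Functions. Birkhäuser, 2002.

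[14] R. Arens and I. M. Singer, Generalized analytic functions. Transactions of the American Mathematical Society, vol. 81, 1956.

[15] E. Zuazua, Propagation, observation, and control of waves approximated by finite difference methods. SIAM Review, vol. 47, 2005.

[16] F. W. J. Olver et al., eds., NIST Handbook of Mathematical Functions. Cambridge University Press, 2010.

[17] Y.-S. Wang, N. Matni, and J. C. Doyle, A system-level approach to controller synthesis. IEEE Transactions on Automatic Control, vol. 64, 2019.

[18] A. P. Calderón, Cauchy integrals on Lipschitz curves and related operators. Proceedings of the National Academy of Sciences, vol. 74, 1977.

[19] V. V. Peller, Hankel Operators and Their Applications. Springer, 2003.
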